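# Underestimated Pseudo Rewards for Contextual Bandit Problem with Piled Rewards: Paying Only for the Optimal Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits whose rewards arrive in piles of size $n$. Huang and Lin proposed to replace a pending reward either by its estimate (LinUCBPR-ER) or by a lower confidence bound (LinUCBPR-UR). They analyzed the first rule and saw no experimental benefit in the second. We ask what underestimation buys, and show that it makes the part of the regret proportional to $n$ depend only on the optimal actions. For LinUCBPR-UR on rescaled $d$-dimensional contexts, this part is $\tilde O(nd^2K^*)$, where $K^*$ of the $K$ actions are ever optimal. LinUCBPR-ER can pay $\tilde\Omega(nK)$ when $K^*=1$ and $d=O(\log K)$. We then design an algorithm that pays $\tilde O(n\min\{d^*,\sqrt{Kd^*}\})$, where $d^*\le dK^*$ is the dimension spanned by the optimal choices. It does not need to know $d^*$, and a lower bound matches it up to logarithmic factors.

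**Keywords:** contextual bandit, piled rewards, pseudo reward, pessimism

## 1 Introduction

We consider the contextual bandit problem with $K$ actions, $d$-dimensional contexts and linear payoffs. In the *piled-reward setting* of Huang and Lin [12], the $N=nT$ time steps form $T$ rounds, and the $n$ rewards of a round are revealed when it ends. A mistake can then be repeated $n$ times before it is noticed. We call the resulting term of the regret, proportional to $n$, the *price of piling*.

The LinUCBPR framework [12] keeps updating its model during a round by inventing a *pseudo reward* for each pending choice. LinUCBPR-ER uses the estimated reward, as GP-BUCB [8] does in Bayesian optimization, and has the regret bound $\tilde O(n\sqrt{dKT})$ in [12]. LinUCBPR-UR uses an underestimate. It was left without a guarantee, and the experiments suggested that it is unnecessary.

Later work made the price of piling additive. For arbitrary contexts and $p$ unknown parameters (here $p=dK$), Han et al. [10] obtain regret $\tilde O(\sqrt{pN}+np)$ with finitely many actions. They also bound the price from below by $\Omega(n\sqrt{\min\{p,T\}})$. Chan et al. [6] obtain the price $\tilde O(np)$ with or without updates inside a round, and less under geometric conditions on the context sets. Verma et al. [17] replace pending rewards by the smallest possible value, which for linear payoffs again gives $\tilde O(np)$. The bound of [11] for random delays also grows with $p$. Delay has a dimension-free cost when the action set is fixed [15], and very few updates suffice when the sets are i.i.d. [19]. Both assumptions restrict all the available actions, including those that should never be chosen.

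In this paper, we ask whether underestimating a pending reward achieves anything that estimating it cannot. We give three answers, with $K^*$ and $d^*$ defined in Section 2.

1. LinUCBPR-UR on rescaled contexts has price $\tilde O(nd^2K^*)$ (Theorem 1). Piling adds only $\tilde O(d^2\sqrt n)$ to the bound for each action that is never optimal.
2. LinUCBPR-ER has no such property. On one family of instances its regret is $\tilde\Omega(N)$, while that of LinUCBPR-UR is $\tilde O(N^{2/3})$ (Theorem 4).
3. A direct form of underestimation has the optimal price $\tilde O(n\min\{d^*,\sqrt{Kd^*}\})$ without knowing $d^*$ (Theorems 2 and 5). For finite action sets fixed in advance, a variant improves the bound of [10] to $\tilde O(\sqrt{pN}+nd^*)$ (Theorem 3).

To the best of our knowledge, these are the first guarantee for LinUCBPR-UR and the first bounds for changing action sets whose price depends only on the span of the optimal choices.

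We borrow several ideas. That pessimism needs only the comparator to be well estimated is known from offline learning [13], and has been combined with optimism in offline-to-online learning [16]. The potential in Section 4.1 resembles that of the second-order perceptron [5]. We also use projections to get slowly moving estimates, as in [4], self-confident tuning [3], and the layering of [2, 7].

Section 2 fixes the setting, and Section 3 presents the new algorithm. Section 4 proves the upper bounds, Section 5 gives hard instances, and Section 6 concludes.

## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$, $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$ and $(v)_+=\max\{v,0\}$. The notations $\tilde O$ and $\tilde\Omega$ hide logarithmic factors. The letter $\tau\in[N]$ denotes a step and $t$ denotes its round. We assume $N\ge2$.

An *option* is a pair $z=(\mathbf x,a)$ with $\mathbf x\in\mathbb R^d$, $\|\mathbf x\|\le1$ and $a\in[K]$. Its mean is $\mu(z)=\mathbf x^\top\mathbf u_a$, where the hidden vectors satisfy $\|\mathbf u_a\|\le1$. At step $\tau$ the algorithm sees a nonempty compact set $Z_\tau$ of options, which may depend on the past, and chooses $z_\tau=(\mathbf x_\tau,a_\tau)$. The reward $r_\tau=\mu(z_\tau)+\eta_\tau$ is revealed at the end of the round. The noise $\eta_\tau$ is 1-sub-Gaussian given $z_\tau$ and all earlier steps, including pending rewards.

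The *shared-context model* of [12] is the case $Z_\tau=\{\mathbf x_\tau\}\times[K]$. The case $K=1$ is the linear bandit with changing action sets [1, 7, 10].

Fix an optimal option $z^*_\tau\in Z_\tau$ for each step. The gap is $g_\tau=\mu(z^*_\tau)-\mu(z_\tau)\le2$, and the regret is $R=\sum_\tau g_\tau$. Let $K^*$ be the number of actions that occur in $z^*_1,\dots,z^*_N$, and let

$$d^*=\sum_{a\in[K]}\dim\operatorname{span}\{\mathbf x:(\mathbf x,a)=z^*_\tau\text{ for some }\tau\}\le dK^*.$$

For a ridge parameter $\lambda\ge1$, let $\mathbf A_{\tau,a}=\lambda\mathbf I+\sum_{j<\tau,\,a_j=a}\mathbf x_j\mathbf x_j^\top$. Let $\mathbf V_{t,a}$ be its value at the start of round $t\le T+1$. The ridge estimate is $\mathbf w_{t,a}=\mathbf V_{t,a}^{-1}\sum_j r_j\mathbf x_j$, summed over the steps of earlier rounds with $a_j=a$. An option $z=(\mathbf x,a)$ has two uncertainties,

$$s_t(z)=\|\mathbf x\|_{\mathbf V_{t,a}^{-1}},\qquad c_\tau(z)=\|\mathbf x\|_{\mathbf A_{\tau,a}^{-1}}.$$

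The first counts only received rewards, and the second also counts pending ones. Thus $s_{t+1}(z)\le c_\tau(z)\le s_t(z)\le\lambda^{-1/2}$. We abbreviate $c_\tau=c_\tau(z_\tau)$.

LinUCBPR starts each round with $\hat{\mathbf w}_a=\mathbf w_{t,a}$. It chooses the option with the largest score $\mathbf x^\top\hat{\mathbf w}_a+\alpha c_\tau(z)$, and then feeds the pseudo reward $\mathbf x_\tau^\top\hat{\mathbf w}_{a_\tau}-\beta c_\tau$ to the ridge regression. This amounts to

$$\hat{\mathbf w}_{a_\tau}\leftarrow\hat{\mathbf w}_{a_\tau}-\beta c_\tau\mathbf A_{\tau+1,a_\tau}^{-1}\mathbf x_\tau. \tag{1}$$

LinUCBPR-ER has $\beta=0$, and LinUCBPR-UR has $\beta>0$. In [12] the ridge parameter is 1. Using a general $\lambda$ is the same as running that algorithm on the contexts $\mathbf x/\sqrt\lambda$.

For $\delta\in(0,1)$, put

$$L=d\ln(1+N)>1,\qquad\gamma=\sqrt\lambda+\sqrt{L+2\ln(K/\delta)}.$$

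**Lemma 1 ([1], Theorem 2 and Lemma 11, applied to each action).** *With probability at least $1-\delta$, we have $\|\mathbf w_{t,a}-\mathbf u_a\|_{\mathbf V_{t,a}}\le\gamma$ for all $t$ and $a$. Moreover, $\sum_{\tau:a_\tau=a}c_\tau^2\le2L$ always holds for every $a$, and hence $\sum_\tau c_\tau\le\sqrt{2KLN}$.*

We denote the first event by $\mathcal E$.

## 3 Proposed Algorithm

To motivate the design, suppose that LinUCBPR-UR repeats one option throughout a round. By (1), each repetition lowers its estimate by about $\beta c^3$ and its uncertainty by about $c^3/2$. Its score is therefore roughly

$$\text{(initial estimate)}-2\beta s_t(z)+(\alpha+2\beta)c_\tau(z).$$

The option is first treated optimistically. Once enough of its rewards are pending, it is treated pessimistically until they arrive.

We build this behavior directly into the score and put a cap $\rho$ on the pessimism. Take $\lambda=1$ and $\Gamma=2\gamma$. Let $\mathbf v_{1,a}=\mathbf 0$, and let $\mathbf v_{t+1,a}$ be the Euclidean projection of $\mathbf v_{t,a}$ onto the ellipsoid $\{\mathbf v:\|\mathbf v-\mathbf w_{t+1,a}\|_{\mathbf V_{t+1,a}}\le\gamma\}$. With $f_t(z)=\mathbf x^\top\mathbf v_{t,a}$, define for $\rho\in[0,\infty]$

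$$I^\rho_\tau(z)=f_t(z)-\min\{\Gamma s_t(z),\rho\}+4\Gamma c_\tau(z).$$

The best cap depends on the optimal options, which are unknown. The algorithm therefore spends a few steps of each round, called *probes*, on the option preferred without pessimism. When the pile arrives, it measures what pessimism has cost and lowers the cap accordingly. We call it LinUCB with Capped Underestimation (LinUCB-CU).

**Algorithm 1** (LinUCB-CU). Set $G_1=0$. In round $t=1,\dots,T$:

1. Set $\rho_t=\infty$ if $G_t\le K$, and $\rho_t=4K/G_t$ otherwise. Set $W=1/T$.
2. At each step $\tau$, let $b_\tau$ maximize $I^0_\tau$ over $Z_\tau$.
   - If $\Gamma^2L\,c_\tau(b_\tau)^2>W$, choose $b_\tau$ and add $c_\tau(b_\tau)^2$ to $W$. The step is a *probe*.
   - Otherwise choose a maximizer of $I^{\rho_t}_\tau$. The step is *ordinary*.
3. Receive the pile and compute $f_{t+1}$. For each ordinary step of the round, set
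$$\hat g_\tau=\big(f_{t+1}(b_\tau)-f_{t+1}(z_\tau)-\Gamma c_\tau(b_\tau)-6\Gamma c_\tau\big)_+.$$
4. Set $G_{t+1}=G_t+\frac1n\sum\hat g_\tau$, summed over those steps.

## 4 Theoretical Analysis

### 4.1 Regret for LinUCBPR-UR under the piled-reward setting

In this subsection, we take

$$\lambda=L,\qquad\alpha=4\gamma,\qquad\beta=4\alpha L. \tag{2}$$

Let $S_{t,a}$ be the sum of $c_\tau^2$ over the steps of round $t$ with $a_\tau=a$. Call round $t$ *calm* if $S_{t,a}\le\gamma/\beta=1/(16L)$ for each of the $K^*$ actions that are ever optimal. Nothing is required of the other actions. We first show that the optimal option keeps an optimistic score in such a round.

**Lemma 2.** *On $\mathcal E$, at every step of a calm round, the score of $z^*_\tau$ is at least $\mu(z^*_\tau)$.*

*Proof.* Write $z=z^*_\tau=(\mathbf x,a)$. For each earlier step $j$ of the round with $a_j=a$, the Cauchy–Schwarz inequality gives $|\mathbf x^\top\mathbf A_{j+1,a}^{-1}\mathbf x_j|\le s_t(z)c_j$. Summing the updates (1), we get

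$$|\mathbf x^\top(\hat{\mathbf w}_a-\mathbf u_a)|\le(\gamma+\beta S_{t,a})s_t(z)\le2\gamma s_t(z).$$

Also $\mathbf A_{j+1,a}\preceq(1+c_j^2)\mathbf A_{j,a}$, so $s_t(z)^2\le e^{S_{t,a}}c_\tau(z)^2\le4c_\tau(z)^2$. The error is thus at most $\alpha c_\tau(z)$. ∎

The other actions may receive many pseudo rewards, and lowering a linear estimate at one context raises it at others. The key observation is that an option can be chosen only if its estimate is not much too low. Being chosen is therefore itself a form of feedback, and (1) uses it like a shallow cut in the ellipsoid method.

**Lemma 3.** *On $\mathcal E$, at every step $\tau$ of a calm round and for every action $a$,*

$$\|\hat{\mathbf w}_a-\mathbf u_a\|^2_{\mathbf A_{\tau,a}}\le\gamma^2+25\alpha^2L\,S_{t,a}.$$

*Proof.* We prove the bound by induction over the round, with $S_{t,a}$ replaced by its partial sum over the steps before $\tau$. At the start of the round it holds by $\mathcal E$.

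Suppose that it holds at a step that chooses $(\mathbf x,a)$. Write $\mathbf e=\hat{\mathbf w}_a-\mathbf u_a$, $\mathbf A=\mathbf A_{\tau,a}$, $c=c_\tau$ and $q=\mathbf x^\top\mathbf e$. Since $S_{t,a}\le2L$, we have $\|\mathbf e\|_{\mathbf A}^2\le\gamma^2+50\alpha^2L^2\le4\beta^2$, and so $q\le2\beta c$. By Lemma 2, the score of the chosen option is at least $\mu(z^*_\tau)\ge\mathbf x^\top\mathbf u_a$, and so $q\ge-\alpha c$.

After the update, $\mathbf A'=\mathbf A+\mathbf x\mathbf x^\top$ and $\mathbf e'=\mathbf e-\beta c\mathbf A'^{-1}\mathbf x$. Using $\mathbf x^\top\mathbf A'^{-1}\mathbf x=c^2/(1+c^2)$, we obtain

$$\|\mathbf e'\|^2_{\mathbf A'}-\|\mathbf e\|^2_{\mathbf A}=q^2-2\beta cq+\frac{\beta^2c^4}{1+c^2}.$$

On the interval $[-\alpha c,2\beta c]$, the convex function $q^2-2\beta cq$ is at most $(\alpha^2+2\alpha\beta)c^2$. Since $c^2\le1/L$, the increase is at most $(\alpha^2+2\alpha\beta+\beta^2/L)c^2\le25\alpha^2Lc^2$. The models of the other actions do not change. ∎

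**Theorem 1.** *With the parameters (2) and probability at least $1-\delta$, LinUCBPR-UR satisfies*

$$R\le5\gamma\sqrt{2KLN}+40\gamma L^{3/2}\sqrt{nK\min\{K,T\}}+64L^2K^*n.$$

*That is, $R=\tilde O\big(d\sqrt{KN}+d^2\sqrt{nK\min\{K,T\}}+d^2K^*n\big)$.*

*Proof.* Work on $\mathcal E$. Because $\sum_tS_{t,a}\le2L$, at most $32L^2K^*$ rounds are not calm. Each costs at most $2n$.

In a calm round, Lemma 2 bounds $g_\tau$ by the score of $z_\tau$ minus its mean. Lemma 3 then gives

$$g_\tau\le\big(\alpha+\gamma+5\alpha\sqrt{LS_{t,a_\tau}}\big)c_\tau=5\gamma c_\tau+20\gamma\sqrt{L}\,\sqrt{S_{t,a_\tau}}\,c_\tau.$$

The first term is summed by Lemma 1. For the second, the steps of round $t$ with action $a$ have $\sum c_\tau\le\sqrt{nS_{t,a}}$. Therefore

$$\sum_\tau\sqrt{S_{t,a_\tau}}\,c_\tau\le\sqrt n\sum_{t,a}S_{t,a}\le2KL\sqrt n.$$

The same sum is also at most $\sqrt{2L}\sum_\tau c_\tau\le2L\sqrt{KnT}$. Taking the smaller bound finishes the proof. ∎

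### 4.2 Regret for LinUCB-CU under the piled-reward setting

Now let $\lambda=1$. Call step $\tau$ *fresh* if $s_t(z^*_\tau)>2c_\tau(z^*_\tau)$, meaning that most of the information about the optimal option is still pending. Let $J_t\in[0,1]$ be the fraction of fresh steps in round $t$, and let $J=\sum_tJ_t$.

The next lemma holds for any algorithm. The condition in part (b) is a form of coverability [18], imposed only on the optimal options.

**Lemma 4.** *(a) We always have $J\le d^*\log_4(1+N)$.*

*(b) Suppose that the conditional law of each $z^*_\tau$, given the earlier steps, is at most a fixed measure $\nu$ of total mass $\chi$. Then $\mathbb E J\le\chi\log_4(1+N)$.*

*Proof.* (a) Fix $a$. Let the $k$ columns of $\mathbf U$ be an orthonormal basis of the span belonging to $a$ in the definition of $d^*$. The matrices $\mathbf M_t=\mathbf U^\top\mathbf V_{t,a}^{-1}\mathbf U$ are nonincreasing, with $\det\mathbf M_1=1$ and $\det\mathbf M_{T+1}\ge(1+N)^{-k}$.

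Suppose that round $t$ has a fresh step with optimal option $(\mathbf U\mathbf y,a)$. Then $\mathbf y^\top\mathbf M_{t+1}\mathbf y<\frac14\mathbf y^\top\mathbf M_t\mathbf y$. So all eigenvalues of $\mathbf M_t^{-1/2}\mathbf M_{t+1}\mathbf M_t^{-1/2}$ are at most 1 and one is below $1/4$. This gives $\det\mathbf M_{t+1}<\frac14\det\mathbf M_t$, which can happen in at most $k\log_4(1+N)$ rounds. Now sum over $a$.

(b) The functions $s_t$ and $c_\tau(\cdot)$ are determined by the earlier steps, and $c_\tau(\cdot)\ge s_{t+1}$. Hence $\mathbb EJ\le\mathbb E\sum_t\nu\{z:s_t(z)>2s_{t+1}(z)\}$. For a fixed $z$, the value $s_t(z)^2$ falls by a total factor of at most $1+N$. So $z$ lies in at most $\log_4(1+N)$ of these sets. ∎

We next bound the movement $h_t=\max_a\|\mathbf v_{t+1,a}-\mathbf v_{t,a}\|$ of the estimates.

**Lemma 5.** *On $\mathcal E$, we have $\sum_th_t^2\le K$, and for every step $\tau$ and option $z$,*

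$$|f_{t+1}(z)-\mu(z)|\le\Gamma c_\tau(z),\qquad|f_t(z)-\mu(z)|\le\min\{\Gamma s_t(z),\ \Gamma c_\tau(z)+h_t\}.$$

*Proof.* Each ellipsoid is convex and contains $\mathbf u_a$, so

$$\|\mathbf v_{t+1,a}-\mathbf v_{t,a}\|^2\le\|\mathbf v_{t,a}-\mathbf u_a\|^2-\|\mathbf v_{t+1,a}-\mathbf u_a\|^2.$$

Summing over $t$ and $a$ gives the first claim. Both $\mathbf v_{t,a}$ and $\mathbf u_a$ lie in the ellipsoid of round $t$, so $|f_t-\mu|\le\Gamma s_t$ for all $t\le T+1$. The rest follows from $s_{t+1}(z)\le c_\tau(z)$ and $|f_t-f_{t+1}|\le h_t$. ∎

**Lemma 6.** *On $\mathcal E$, if $z$ maximizes $I^\rho_\tau$ over $Z_\tau$, then (with $\infty\cdot0=0$)*

$$\mu(z^*_\tau)-\mu(z)\le5\Gamma c_\tau(z)+2\rho\,\mathbf 1\{\tau\text{ is fresh}\}+2(h_t-\rho)_+.$$

*Proof.* For any option $y$, considering the cases $\Gamma s_t(y)\le\rho$ and $\Gamma s_t(y)>\rho$ in Lemma 5 gives

$$|f_t(y)-\mu(y)|\le\min\{\Gamma s_t(y),\rho\}+\Gamma c_\tau(y)+(h_t-\rho)_+.$$

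Applying this to $z$ and to $z^*_\tau$ yields

$$\mu(z)\ge I^\rho_\tau(z)-5\Gamma c_\tau(z)-(h_t-\rho)_+,\qquad I^\rho_\tau(z^*_\tau)\ge\mu(z^*_\tau)-2\rho-(h_t-\rho)_+.$$

If $\tau$ is not fresh, we have the better bound $I^\rho_\tau(z^*_\tau)\ge\mu(z^*_\tau)-2\Gamma s_t(z^*_\tau)+4\Gamma c_\tau(z^*_\tau)\ge\mu(z^*_\tau)$. Conclude with $I^\rho_\tau(z)\ge I^\rho_\tau(z^*_\tau)$. ∎

For $\rho>0$ we have $2(h-\rho)_+\le h^2/(2\rho)$. A fixed cap would therefore have price at most $n(2\rho J+K/(2\rho))$, whose minimum is $2n\sqrt{KJ}$. We now show that the algorithm reaches this order without knowing $J$.

**Lemma 7.** *On $\mathcal E$, the final value $G=G_{T+1}$ is at most $10\sqrt{KJ}$. If some $\rho_t$ is finite, then $K<2J$.*

*Proof.* By Lemma 5, every ordinary step has

$$\hat g_\tau\le(\mu(b_\tau)-\mu(z_\tau)-5\Gamma c_\tau)_+\le(g_\tau-5\Gamma c_\tau)_+\le2. \tag{3}$$

While $\rho_t=\infty$, Lemma 6 thus gives $G_{t+1}-G_t\le2J_t$. If the cap is never finite, then $G\le\min\{2J,K+2\}\le\sqrt{6KJ}$.

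Otherwise, let $t_0$ be the first round with a finite cap. Then $K<G_{t_0}\le\min\{2J,3K\}$. For $t\ge t_0$, (3) and Lemma 6 give

$$G_{t+1}-G_t\le2\rho_tJ_t+\frac{h_t^2}{2\rho_t}=\frac{8KJ_t}{G_t}+\frac{G_th_t^2}{8K}.$$

Multiply by $G_{t+1}+G_t\le2G_t+2\le4G_t$ and sum over $t\ge t_0$. Since $G_t\le G$ and $\sum_th_t^2\le K$, we get $G^2\le9K^2+32KJ+G^2/2$. With $K<2J$, this yields $G^2\le100KJ$. ∎

**Theorem 2.** *With probability at least $1-\delta$, LinUCB-CU satisfies*

$$R\le9\Gamma\sqrt{2KLN\ln(1+N)}+37n\min\{J,\sqrt{KJ}\}.$$

*In particular, $R=\tilde O\big(d\sqrt{KN}+n\min\{d^*,\sqrt{Kd^*}\}\big)$.*

*Proof.* Work on $\mathcal E$. We charge $7\Gamma c_\tau$ to every step, for a total of at most $7\Gamma\sqrt{2KLN}$, and bound the excess for three kinds of steps.

*Probes.* By Lemma 6 with $\rho=0$, a probe has excess at most $2h_t$. Each probe multiplies $W$ by more than $1+1/(\Gamma^2L)$, and $W$ stays in $[1/T,\,1/T+n]$. A round therefore has at most $P=2\Gamma^2L\ln(1+N)$ probes. As $\min\{n,P\}\le\sqrt{nP}$, their total excess is at most

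$$2\sqrt{nP}\sum_th_t\le2\sqrt{nPTK}=2\Gamma\sqrt{2KLN\ln(1+N)}.$$

*Ordinary steps that are not fresh.* By Lemma 6, the excess is at most zero if $\rho_t=\infty$, and at most $h_t^2/(2\rho_t)\le Gh_t^2/(8K)$ otherwise. The total is at most $nG/8$.

*Ordinary fresh steps.* Let $W_t$ be the final value of $W$ in round $t$, and put $\varepsilon_t=\sqrt{W_t/L}$. Lemma 1 gives $\sum_tW_t\le1+2KL$, so $\sum_t\varepsilon_t^2\le3K$. At an ordinary step the probe test failed, so $\Gamma c_\tau(b_\tau)\le\varepsilon_t$. Lemmas 6 and 5 give, respectively,

$$\mu(z^*_\tau)-\mu(b_\tau)\le5\varepsilon_t+2h_t,\qquad\mu(b_\tau)-\mu(z_\tau)\le\hat g_\tau+2\varepsilon_t+7\Gamma c_\tau.$$

By the Cauchy–Schwarz inequality and $\sum_tJ_t^2\le J$, the total excess is at most

$$nG+n\sum_tJ_t(7\varepsilon_t+2h_t)\le nG+(7\sqrt3+2)\,n\sqrt{KJ}.$$

By Lemma 7, the ordinary steps together have excess at most $26n\sqrt{KJ}$. If some cap is finite, then $K<2J$ and this is at most $37nJ$. If no cap is finite, only the fresh ones among these steps have positive excess, and it totals at most $2nJ$. The last claim follows from Lemma 4(a). ∎

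A fixed option set has $d^*\le1$, so the price is $O(n\log N)$. By Lemma 4(b) with $\chi=1$, the same holds in expectation whenever each optimal option is drawn from one fixed law independently of the past. An adversary may choose all the other options.

### 4.3 Regret for finite option sets under the piled-reward setting

Suppose now that the sets $Z_\tau$ are fixed in advance and have at most $M$ options each, and that the noise is independent across steps. Layering then removes a factor $\sqrt d$ from the leading term.

Let $H=\lceil\log_2N\rceil$ and $\kappa=1+\sqrt{2\ln(2MNH/\delta)}$. Each layer $\ell\in[H]$ keeps its own ridge models with $\lambda=1$, built from the steps filed under it. They define the uncertainties $s^\ell_t$ and $c^\ell_\tau$ and the underestimate $\mathrm{lcb}^\ell(z)=\mathbf x^\top\mathbf w^\ell_{t,a}-\kappa s^\ell_t(z)$.

**Algorithm 2** (layered underestimation, step $\tau$). Set $Z=Z_\tau$. For $\ell=1,\dots,H$:

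1. If some $z\in Z$ has $c^\ell_\tau(z)>2^{-\ell}$, choose the first such $z$, file $\tau$ under $\ell$, and stop.
2. Otherwise keep in $Z$ only the options with $\mathrm{lcb}^\ell(z)\ge\max_Z\mathrm{lcb}^\ell-4\kappa2^{-\ell}$.

If all layers are passed, choose any remaining option.

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 2 satisfies*

$$R\le16\kappa\sqrt{2KLHN}+8\kappa+2nHd^*\log_4(1+N)=\tilde O\big(\sqrt{dKN}+nd^*\big).$$

*Proof.* Give each layer its own independent copy of the noise, used for the steps filed under it. This does not change the law of the process. By induction on $\tau$, the steps filed under $\ell$ and the options chosen there are determined by the copies belonging to lower layers. Given those copies, layer $\ell$ is a regression with fixed design. Its prediction at $z$ has bias at most $s^\ell_t(z)$ and $s^\ell_t(z)$-sub-Gaussian noise. By a union bound, with probability at least $1-\delta$,

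$$\mu(z)-2\kappa s^\ell_t(z)\le\mathrm{lcb}^\ell(z)\le\mu(z)\qquad\text{for all }\tau,\ \ell\text{ and }z\in Z_\tau.$$

The proof of Lemma 4(a) applies to each layer. So at most $nHd^*\log_4(1+N)$ steps are fresh in some layer, and each costs at most 2.

Consider any other step. If it passes layer $\ell$ with $z^*_\tau\in Z$, then $s^\ell_t(z^*_\tau)\le2\cdot2^{-\ell}$, so

$$\mathrm{lcb}^\ell(z^*_\tau)\ge\mu(z^*_\tau)-4\kappa2^{-\ell}\ge\max_Z\mathrm{lcb}^\ell-4\kappa2^{-\ell}.$$

Thus $z^*_\tau$ is kept, and every kept option has gap at most $8\kappa2^{-\ell}$. If the step is filed under $\ell$, it therefore has $g_\tau\le16\kappa2^{-\ell}\le16\kappa c^\ell_\tau(z_\tau)$. This also holds for $\ell=1$, because $g_\tau\le2$. The squares of these uncertainties sum to at most $2KL$ in each layer, which gives the first term by the Cauchy–Schwarz inequality. The steps that pass all layers cost at most $8\kappa2^{-H}N\le8\kappa$ in total. ∎

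## 5 Hard Instances

**Estimated rewards.** We first show that the underestimation in Theorem 1 cannot be dropped. The instance lies in the shared-context model, with contexts fixed in advance.

**Theorem 4.** *Let $K\ge2$, $\alpha>0$ and $\lambda\ge1$. Put $d=2\lceil8\ln K\rceil$ and $m=\lceil\lambda+1024\alpha^2+512\ln(20K^2)\rceil$. If $T\ge K$ and $n\ge mdK$, there is an instance with $K^*=1$ on which LinUCBPR-ER has*

$$\mathbb ER\ge\frac{n(K-1)}{20\sqrt m}.$$

*Proof.* Let $k=d/2$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ covers at most a fraction $e^{-k/8}\le1/K$ of $\{0,1\}^k$. A greedy choice [9] therefore gives words $\boldsymbol\omega_2,\dots,\boldsymbol\omega_K$ at pairwise distance at least $k/4$. Define

$$\mathbf y_a=\frac{(\boldsymbol\omega_a,\ \mathbf 1-\boldsymbol\omega_a)}{\sqrt k},\qquad\bar{\mathbf y}_a=\frac{(\mathbf 1-\boldsymbol\omega_a,\ \boldsymbol\omega_a)}{\sqrt k},\qquad\mathbf u_a=-\frac{\bar{\mathbf y}_a}2-\frac{\mathbf y_a}{\sqrt m}.$$

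Then $\|\mathbf u_a\|\le1$, $\mathbf y_a^\top\mathbf u_a=-1/\sqrt m$, and $\mathbf y_b^\top\mathbf u_a\le-1/8$ for $b\ne a$. These actions have independent standard Gaussian noise. Action 1 has $\mathbf u_1=\mathbf 0$ and no noise.

Round 1 presents each standard basis vector $mK$ times. Round $a\in\{2,\dots,K\}$ presents $\mathbf y_a$ at all $n$ steps. All other contexts are zero. Every context has nonnegative coordinates, so action 1 is always optimal.

In round 1 all estimates are zero, so the algorithm picks an action used least often on the current basis vector. Each action thus receives each basis vector exactly $m$ times. Consequently $\mathbf V_{2,a}=(\lambda+m)\mathbf I$, and for $a\ge2$,

$$\mathbf w_{2,a}=\frac m{\lambda+m}\Big(\mathbf u_a+\frac{\boldsymbol\xi_a}{\sqrt m}\Big),\qquad\boldsymbol\xi_a\sim\mathcal N(\mathbf 0,\mathbf I).$$

The estimate of action 1 is always zero.

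Let $F$ be the event that $\mathbf y_b^\top\boldsymbol\xi_a\le\sqrt m/16$ for all distinct $a,b\ge2$. It fails with probability at most $K^2e^{-m/512}\le1/20$. On $F$, an action $a\ge2$ that has not been chosen since round 1 has score at most $-1/32+\alpha/\sqrt m\le0$ at $\mathbf y_b$ for $b\ne a$. Action 1 has a positive score there. So action $a$ enters round $a$ with its model unchanged.

Suppose in addition that $\mathbf y_a^\top\boldsymbol\xi_a>1$. This and $F$ hold together with probability at least $0.15-0.05=0.1$. The estimate of action $a$ at $\mathbf y_a$ is then positive throughout round $a$.

After $i$ choices of action 1 and $j$ choices of action $a$ in that round, their squared uncertainties are at most $1/(\lambda+m+i)$ and exactly $1/(\lambda+m+j)$, respectively. Action 1 can thus be chosen only when $i<j$, so it is chosen at most $n/2$ times. Every other choice has gap at least $1/\sqrt m$. Summing over $a$ proves the theorem. ∎

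For example, take $T=K$ and $n=K^2$ with $K$ large. Let $\alpha$ and $\lambda$ be at most polylogarithmic in $K$, which covers the choices in [12] and in (2). Then LinUCBPR-ER has expected regret $\tilde\Omega(K^3)=\tilde\Omega(N)$. On the same instance, Theorem 1 gives $\tilde O(K^2)=\tilde O(N^{2/3})$ for LinUCBPR-UR.

**Arbitrary algorithms.** Next, we show that the price in Theorem 2 is optimal. We adapt the construction of [10], which introduces one new coordinate per round.

**Theorem 5.** *Let $1\le k\le\min\{dK,T\}$. For every algorithm there is an instance with $d^*\le k$ and*

$$\mathbb ER\ge\tfrac12n\min\{k,\sqrt{Kk}\}.$$

*If $K\ge2$ and $k\le d$, the instance can be taken in the shared-context model.*

*Proof.* Let $\epsilon=\frac12\min\{1,\sqrt{K/k}\}$, and draw independent uniform signs $\sigma_1,\dots,\sigma_k$. Write $\mathbf e_i$ for the standard basis vectors. Assign to the rounds $t\le k$ distinct pairs $(i,a)\in[d]\times[K]$, using each action at most $\lceil k/K\rceil$ times. For the pair of round $t$, set the $i$-th coordinate of $\mathbf u_a$ to $\sigma_t\epsilon$, and offer the two options $(\pm\mathbf e_i,a)$ throughout the round.

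In the shared-context model, form $\lfloor K/2\rfloor$ pairs of actions and spread the rounds $t\le k$ evenly over them. Round $t$ has context $\mathbf e_t$, and the two actions of its pair have $t$-th coordinates $\sigma_t\epsilon$ and $-\sigma_t\epsilon$.

In both cases, all other coordinates and all later contexts are zero. Each $\mathbf u_a$ has at most $\lceil3k/K\rceil\le\epsilon^{-2}$ nonzero coordinates, so its norm is at most 1. The choices in round $t\le k$ are independent of $\sigma_t$ and have expected reward zero, while the optimal mean is $\epsilon$. The regret averaged over the signs is $nk\epsilon$, so some choice of signs attains at least this value. ∎

**Corollary 1.** *For linear bandits with changing action sets ($K=1$), with $N\ge d^2$ and $1\le k\le\min\{d,T\}$, the minimax expected regret over instances with $d^*\le k$ is*

$$\tilde\Theta\big(d\sqrt N+n\sqrt k\big).$$

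*LinUCB-CU attains it for all $k$ simultaneously.*

*Proof.* The upper bound is Theorem 2 with $\delta=1/N$. Theorem 5 gives the second term of the lower bound. For the first, every algorithm has worst-case regret $\Omega(d\sqrt N)$ on the fixed unit ball when $N\ge d^2$, even with immediate rewards [14, Theorem 24.2]. Those instances have $d^*=1$. ∎

## 6 Conclusion

Underestimating pending rewards confines the price of piling to the optimal actions, and estimating them does not. LinUCBPR-UR has this property after a rescaling of the contexts, and LinUCB-CU achieves the optimal dependence on $d^*$ without knowing it. This is consistent with the artificial experiments of [12]. There the $\mathbf u_a$ are distinct unit vectors, so every action is optimal for some context and our bounds predict no advantage.

Some questions remain. Theorem 1 uses a much larger $\beta$ than the values tested in [12]. We do not claim that its powers of $d$ are tight, and we have run no experiments. In the shared-context model, our matching lower bound covers only $d^*\le d$. Finally, we have not combined the leading term of Theorem 3 with the price of Theorem 2.
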